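\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf How Far Can Gaussian Scale Mixtures Extrapolate?\\[2mm]
Exact Horizons for Joint Tails under a Shape Constraint}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\large\bf Abstract}\end{center}

Gaussian scale mixtures are used in spatial extremes to estimate the probabilities of joint exceedances too rare to have been observed, usually through a parametric model for the random scale. We determine how much of this extrapolation the data support. We assume that the copula is exactly that of a Gaussian scale mixture and that the logarithm of the scale has a nondecreasing hazard rate. The margins, the correlations and the extremal dependence class are unknown. From the ranks of $n$ independent replicates at $D$ sites, we construct confidence intervals with finite-sample coverage over this class. Suppose that the true scale has a smooth Weibull-type tail with coefficient $\beta$, that $D/\log n\to d\in[0,\infty]$, and that the correlations satisfy a mild nondegeneracy condition. Then the intervals have vanishing relative width for probabilities of order $n^{-k}$ with $k<\kappa(\beta,d)$. For $k>\kappa(\beta,d)$, the endpoints of any valid interval differ by a power of $n$. The exponent $\kappa$ is given by a planar obstacle problem. It exceeds one even with two sites, it does not depend on $D$ while $D=o(\log n)$, and it attains its maximum $1+\beta/2$ exactly when $d=\infty$. If the true scale is regularly varying, the exponent is one for any number of sites.

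\medskip\noindent
{\bf Keywords:} asymptotic dependence and independence; extrapolation; honest confidence interval; obstacle problem; random scale model; rank-based inference.

\section{Introduction}

\subsection{Motivation}

A model for spatial extremes is fitted in order to assign probabilities to joint exceedances that have never been observed. With $n$ replicates, counting stops at probability $1/n$. What happens further out depends on whether the dependence between sites persists at high levels (asymptotic dependence) or fades (asymptotic independence). Huser et al.\ (2017) treated both cases with the copulas of Gaussian scale mixtures $X(s)=RW(s)$. They showed that a Pareto-type scale $R$ gives the first behavior and a Weibull-type scale the second, and they proposed parametric families for $R$ that contain both. In their simulations, fitted models estimate the coefficients $\chi(u)$ and $\bar\chi(u)$ of Coles et al.\ (1999) much more precisely than empirical estimators do, which they credit to borrowing strength across locations. Random scale models have since been developed in several directions (Huser and Wadsworth, 2019; Engelke et al., 2019; Hazra et al., 2021; Dell'Oro et al., 2026).

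Such a comparison mixes two effects. One is the Gaussian structure shared by the sites. The other is the parametric form of the scale distribution, which fixes the tail at all levels whether or not the data contain information about it. Two basic questions therefore remain. How far beyond the sample do the data determine joint tail probabilities? And how much further does one get by adding sites?

General extrapolation theory does not answer them, because it prescribes the asymptotic form of the tail; see Engelke et al.\ (2026) for a review. De Haan and Sinha (1999) and Draisma et al.\ (2004) obtain relative consistency under regular variation with second-order conditions. De Valk (2016) reaches probabilities $n^{-k}$ under a tail large deviation principle, with consistency for the logarithm of the probability. Shape constraints alone lead to worst-case bounds (Lam and Mottet, 2017). For elliptical copulas, Derumigny and Fermanian (2022) give conditions for identifiability of the generator and propose nonparametric estimators, but they do not study extrapolation.

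We answer both questions over a nonparametric class of scale distributions, defined by one monotonicity constraint and containing both dependence classes. For a true scale with a smooth Weibull-type tail, and a nondegenerate design, there is a sharp \emph{horizon} $n^{-\kappa}$. Polynomially larger probabilities can be estimated from ranks with vanishing relative error. Polynomially smaller ones cannot be determined to within a power of $n$. We find $\kappa$ for every growth rate of the number of sites $D$. It is larger than one already for $D=2$, so the data determine probabilities far below $1/n$ without a parametric tail model. Additional sites do not change $\kappa$ until their number is of order $\log n$, and all of their benefit is obtained once $D/\log n\to\infty$. For a regularly varying scale, $\kappa=1$ for every $D$.

Our confidence intervals follow the idea of Donoho (1988) of ranging a functional over all laws that fit the empirical measure. The analysis uses Mellin transforms, as in multiplicative deconvolution (Belomestny and Goldenshluger, 2020). Limits to extrapolation are known for analytic functions (Demanet and Townsend, 2019) and for the unseen species problem (Orlitsky et al., 2016), which Polyanskiy and Wu (2019) treat by complex analysis. To our knowledge, no sharp horizon was known for joint extremes in these models.

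Section~\ref{sec:model} defines the model class and the confidence set. The horizon is defined in \S\ref{sec:obstacle}, the main theorems are stated in \S\ref{sec:main}, and the effect of the number of sites is described in \S\ref{sec:sites}. Section~\ref{sec:discussion} discusses the scope of the results. All proofs are in the Appendix.

\subsection{Joint tail probabilities and honest intervals}

Let $U_1,\ldots,U_D$ be the values at $D$ sites on the uniform scale, and fix $J$ with $2\le J\le D$. For a copula indexed by $\theta$, our targets are
\[
\pi_\theta(p)=\Pr(U_1>1-p,\ldots,U_J>1-p),\qquad \chi_\theta=\lim_{p\to0}\pi_\theta(p)/p .
\]
For $J=2$, the function $\pi_\theta$ carries the same information as $\chi(u)$ or $\bar\chi(u)$. We call an interval \emph{honest} if it covers its target with probability at least $0.95$ for every member of the model class. Two sequences of models are \emph{indistinguishable} if the total variation distance between the laws of the whole sample tends to zero. An honest interval must then contain both target values with probability at least $0.9-o(1)$.

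\section{Gaussian scale mixtures with a monotone scale hazard}\label{sec:model}

\subsection{Definition}

Let $X=RW$, where $W\sim\mathcal N_D(0,\Sigma)$ has a positive definite correlation matrix, and $R>0$ is independent of $W$ with distribution $F$. Write $G$ for the common margin of $X$, and put $\bar F=1-F$ and $\bar G=1-G$. We observe $n$ independent copies of $\{T_1(X_1),\ldots,T_D(X_D)\}$, where the $T_j$ are unknown strictly increasing functions. The copula parameter is $\theta=(F,\Sigma)$, with $F$ in the class
\[
\calF=\{F:\ t\mapsto\log\bar F(e^t)\text{ is concave}\}.
\]
The value $-\infty$ is allowed. These are the distributions with increasing generalized failure rate (Lariviere, 2006). The class contains Models 1 and 2 of Huser et al.\ (2017), and the scales of the Gaussian, Student-$t$ and Laplace (Opitz, 2016) copulas. It does not prescribe a rate of decay: a member of $\calF$ can be cut off at any point, or continued from that point by a Pareto tail, without leaving the class.

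The true parameter is $\theta_0=(F_0,\Sigma)$, and $\pi_0=\pi_{\theta_0}$. The distribution $F_0\in\calF$ is fixed, while $D$ and $\Sigma$ may depend on $n$. We say that $F_0$ has a \emph{smooth Weibull-type tail} with coefficient $\beta>0$ if $\Lambda(t)=-\log\bar F_0(e^t)$ is twice continuously differentiable for large $t$ and, for some $c_0>0$,
\begin{equation}\label{eq:W}
\Lambda''(t)\sim c_0e^{\beta t},\qquad t\to\infty .
\end{equation}
Examples are Model 2 of Huser et al.\ (2017), $\bar F_0(r)=\exp\{-\gamma(r^\beta-1)/\beta\}$ for $r\ge1$, and the Laplace model, for which $\beta=2$.

Put $L=\log n$ and $m=\min(D,J+\lceil L^2\rceil)$. Our procedure uses only the first $m$ sites. We call the design \emph{nondegenerate} if the leading $J\times J$ block of $\Sigma$ does not depend on $n$, if $\rho=\Sigma_{12}\ne0$, and if the smallest eigenvalue of the leading $m\times m$ block is at least $n^{-o(1)}$. Any fixed $\Sigma$ with $\Sigma_{12}\neq0$ qualifies.

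Let $1/c_J$ be the smallest variance of a convex combination of $W_1,\ldots,W_J$. Then $c_J>1$, and $c_2=2/(1+\rho)$. Under \eqref{eq:W}, the coefficient of tail dependence of these $J$ sites is $\eta=c_J^{-\beta/(\beta+2)}$.

\subsection{A confidence set based on ranks}

Let $\mathcal Q$ be the class of subsets of $\mathbb R^m$ defined by at most $m+1$ polynomial inequalities of degree at most two. Let $N_n$ be the largest number of subsets that $\mathcal Q$ picks out of $2n$ points, and put $\eps_n=2\{\log(8nN_n)/n\}^{1/2}$. By Sauer's lemma, $\log N_n=O(m^3L)$, so $\eps_n=O(L^{7/2}n^{-1/2})$.

An array of $n$ points in $\mathbb R^m$, with empirical measure $P_n$, \emph{fits} $\theta$ if
\begin{equation}\label{eq:fit}
\big|P_n(Q)^{1/2}-P_\theta(Q)^{1/2}\big|\le\eps_n\qquad\text{for all }Q\in\mathcal Q,
\end{equation}
where $P_\theta$ is the law of $(X_1,\ldots,X_m)$. Define
\[
\widehat\Theta=\{\theta=(F,\Sigma):\ F\in\calF,\text{ and some array with the observed sitewise ranks fits }\theta\}.
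\]
By the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1), the latent sample fits the true parameter with probability at least $1-1/n$. Hence the range of $\pi_\theta(p)$ over $\widehat\Theta$ covers $\pi_0(p)$ with at least this probability, simultaneously for all $p$, for every $n$ and every $F_0\in\calF$. The construction uses neither \eqref{eq:W} nor the dependence class.

\section{The extrapolation horizon}

\subsection{An obstacle problem}\label{sec:obstacle}

Suppose that $D/L\to d<\infty$, and put $a=d/2$ and $b=\beta/2$. For $z=x+iy$ in the half-plane $\mathbb H=\{x>0\}$, and with $0\log0=0$, define
\begin{gather*}
\alpha(x)=\frac xb\Big(\log\frac xb-1\Big),\qquad \psi(z)=(a+z)\log(a+z)-a\log a-z,\qquad \mu(x)=\alpha(x)+\psi(x),\\
\Omega(z)=\min\Big\{\alpha(x),\ \tfrac12\mu(2x)-\tfrac12-\Re\psi(z)\Big\}.
\end{gather*}
The two terms have a simple meaning. After normalization, the complex moment $\E R^{2Lz}$ has modulus at most about $n^{\alpha(x)}$. The second term is the exponent of the sampling error in estimating this moment from the latent radii. The logarithm of the modulus of a difference of two moment functions is subharmonic, so the two bounds together imply a better one.

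Accordingly, let $u$ be the largest subharmonic function on $\mathbb H$ with $u\le\Omega$, and define
\begin{equation}\label{eq:kappa}
x^\star=\inf\{x>0:\ u(x)=\alpha(x)\},\qquad \kappa(\beta,d)=(1+2/\beta)\,x^\star .
\end{equation}
For $d=\infty$ we set $x^\star=b$, so that $\kappa(\beta,\infty)=1+\beta/2$.

\subsection{Asymptotic independence and dependence}\label{sec:main}

\begin{theorem}[Horizon under asymptotic independence]\label{thm:AI}
Suppose that $F_0\in\calF$ satisfies \eqref{eq:W}, that the design is nondegenerate, and that $D/\log n\to d\in[0,\infty]$. Let $\pi_0(p_n)=n^{-k+o(1)}$ with $k>0$.
\begin{enumerate}
\item[(a)] If $k<\kappa(\beta,d)$, then $\sup_{\theta\in\widehat\Theta}|\pi_\theta(p_n)/\pi_0(p_n)-1|\to0$ in probability.
\item[(b)] If $k>\kappa(\beta,d)$, there are $\eps>0$ and $F_n^-,F_n^+\in\calF$ such that the models $\theta_n^\pm=(F_n^\pm,\Sigma)$, with the same $T_j$, are indistinguishable from $\theta_0$ and, for large $n$,
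\[
\pi_{\theta_n^-}(p_n)\le n^{-\eps}\pi_0(p_n),\qquad \pi_{\theta_n^+}(p_n)\ge n^{\eps}\pi_0(p_n).
\]
Here $F_n^-$ has bounded support, and $F_n^+$ has a Pareto tail.
\end{enumerate}
\end{theorem}

Part (b) applies even if $\Sigma$ and the latent sample are known. Thus the use of ranks costs nothing in the exponent.

\begin{theorem}[Horizon under asymptotic dependence]\label{thm:AD}
Suppose that $F_0\in\calF$ has a regularly varying tail and that the leading $J\times J$ block of $\Sigma$ is fixed. Let $D\ge J$ be arbitrary, and let $\pi_0(p_n)=n^{-k+o(1)}$. If $0<k<1$, the conclusion of Theorem~\ref{thm:AI}(a) holds. If $k>1$, there are $\eps>0$ and $F_n^-\in\calF$ such that $\theta_n^-=(F_n^-,\Sigma)$ is indistinguishable from $\theta_0$ and $\pi_{\theta_n^-}(p_n)\le n^{-\eps}\pi_0(p_n)$ for large $n$.
\end{theorem}

These alternatives show that neither dependence class can be certified over $\calF$. One can still bound the strength of asymptotic dependence from above, and the same exponent determines the best bound.

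\begin{corollary}[Best upper bound for $\chi$]\label{cor:chi}
Under the assumptions of Theorem~\ref{thm:AI}, put $r=\kappa(\beta,d)\log(1/\eta)$ and let $\eps>0$. With probability tending to one, $\sup_{\theta\in\widehat\Theta}\chi_\theta\le n^{-r+\eps}$. Conversely, there are models with scales in $\calF$, indistinguishable from $\theta_0$, for which $\chi\ge n^{-r-\eps}$.
\end{corollary}

\subsection{Borrowing strength across locations}\label{sec:sites}

For $d<\infty$, let $\bar x>0$ solve
\begin{equation}\label{eq:xbar}
\bar x\mu'(\bar x)-\mu(\bar x)=(1+1/b)\bar x-a\log(1+\bar x/a)=1,
\end{equation}
where the logarithmic term is zero if $a=0$. The moment of order $2L\bar x$ of the radius is the highest one that is dominated by events of probability at least $1/n$.

\begin{theorem}[Effect of the number of sites]\label{thm:kappa}
Let $\beta>0$. The function $d\mapsto\kappa(\beta,d)$ is nondecreasing and tends to $1+\beta/2$ as $d\to\infty$. For every finite $d$,
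\[
1\le(1+2/\beta)\,\bar x<\kappa(\beta,d)<1+\beta/2 .
\]
Moreover, $\kappa(\beta,0)=|\nabla H(1)|/2$, where $H$ is the bounded harmonic function on
\[
\{w\in\mathbb C:\ \Re w>1/2\}\setminus\{w:\ |\arg w|<\pi/(2+\beta),\ \Re w^{1+\beta/2}\ge1\}
\]
that equals one on the line $\Re w=1/2$ and zero on the other boundary curve.
\end{theorem}

As an illustration take $\beta=2$, close to the estimate $1.96$ obtained by Huser et al.\ (2017) for wind speeds. The curve is then the hyperbola $\Re w=\{1+(\Im w)^2\}^{1/2}$. It lies between the curves $\Re w=\frac12+\frac12\{1+(\Im w/h)^2\}^{1/2}$ with $h=2^{-1/2}$ and $h=1/2$. For these curves the harmonic function is the real part of an arcsine, and its gradient at $w=1$ has modulus $1/[h\arctan\{1/(2h)\}]$. The maximum principle and \eqref{eq:xbar} give
\[
1.14<\kappa(2,0)<1.28,\qquad \kappa(2,1)>1.44,\qquad \kappa(2,\infty)=2 .
\]
With many sites, $n$ replicates therefore determine joint probabilities down to about $n^{-2}$.

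\section{Discussion}\label{sec:discussion}

The results separate what is learned from what is assumed when a Gaussian scale mixture is extrapolated. Inside the horizon, all scale distributions in $\calF$ that fit the ranks give the same answer, so the choice of a parametric family or of a dependence class is asymptotically irrelevant. Beyond it, a narrow interval reflects assumptions about the scale that the data cannot check. Borrowing strength across locations extends the horizon by a power of $n$ for Weibull-type scales, and it does not change the exponent for Pareto-type scales.

There are several limitations. The positive results assume independent replicates and a copula that is a Gaussian scale mixture over its whole range. The negative results also cover censored data, but we have not determined the horizon under censoring. The case $k=\kappa$ is not treated, nor are tails such as the lognormal that satisfy neither of our conditions. Finally, $\widehat\Theta$ shows what is attainable but is not a practical algorithm. Since the asymptotics are in $\log n$, the exponents should not be read as finite-sample approximations.

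\appendix
\section*{Appendix: Proofs}

We begin with the results that we take from the literature.

\begin{lemma}[Known results]\label{lem:tools}\
\begin{enumerate}
\item[(i)] Convolutions of log-concave functions are log-concave (Pr\'ekopa, 1973). Log-concave densities that converge weakly to a continuous density converge uniformly (Cule and Samworth, 2010, Proposition 2).
\item[(ii)] Let $v_n$ be subharmonic and locally uniformly bounded above on a domain. The upper semicontinuous regularization $v$ of $\limsup v_n$ is subharmonic or identically $-\infty$. If $h$ is continuous and $v\le h$ on a compact set $K$, then $\limsup_n\sup_K(v_n-h)\le0$. The regularized supremum of a family of subharmonic functions that is locally uniformly bounded above is also subharmonic (Ransford, 1995, \S3.4).
\item[(iii)] If $V$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-V}<\infty$, then $\bar\partial v=f$ has a solution with $\int|v|^2e^{-V}(1+|z|^2)^{-2}\le\int|f|^2e^{-V}$ (H\"ormander, 1990, Theorem 4.4.2).
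\end{enumerate}
\end{lemma}

Below, $c$ and $C$ are positive constants, and $\lesssim$ denotes inequality up to a factor $n^{o(1)}$. Except in the proof of Theorem~\ref{thm:AD}, $F_0$ satisfies \eqref{eq:W}, and $R$ is rescaled so that $c_0=\beta^2$. In Lemmas~\ref{lem:obstacle}--\ref{lem:hide} we assume that $d<\infty$.

We have $S=X^T\Sigma^{-1}X/2=R^2\Gamma$, where $\Gamma$ is gamma distributed with shape $D/2$ and independent of $R$. Let $A$ and $B$ be the survival functions of
\[
\tau=\log(R^2/L^{1/b})\qquad\text{and}\qquad\sigma=\log(S/L^{1+1/b})=\tau+\log(\Gamma/L).
\]
The subscript $0$ refers to the true model. Then $F\in\calF$ if and only if $A$ is log-concave. In that case $B$ and $t\mapsto\bar G(e^t)$ are log-concave by Lemma~\ref{lem:tools}(i).

Put $\widehat f(z)=\int e^{Lzt}f(t)\,\mathrm dt$. Then $\widehat B=\gamma_n\widehat A$, where $\gamma_n(z)=\E(\Gamma/L)^{Lz}$. Condition \eqref{eq:W}, Laplace's method, Stirling's formula and the G\"artner--Ellis theorem give, in this order and locally uniformly,
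\begin{equation}\label{eq:limits}
\begin{aligned}
-L^{-1}\log A_0(t)&\to e^{bt}\ \text{ with two derivatives},&\qquad L^{-1}\log\widehat A_0(x)&\to\alpha(x),\\
L^{-1}\log|\gamma_n(z)|&\to\Re\psi(z),& -L^{-1}\log B_0(s)&\to I(s),
\end{aligned}
\end{equation}
where $I(s)=\sup_{x>0}\{xs-\mu(x)\}$. Put $\bar s=\mu'(\bar x)$, so that $I(\bar s)=1$ and $I'(\bar s)=\bar x$. Put $t^\star=\alpha'(x^\star)$, so that $\kappa=(1+b)e^{bt^\star}$. We write $\alpha_\xi$ for the tangent to $\alpha$ at $\xi$, and we regard functions of $x$ as functions of $z=x+iy$.

\subsection*{The obstacle problem}

Write $\Omega=\alpha+\min(0,q)$, where $q(z)=\frac12\mu(2x)-\frac12-\Re\psi(z)-\alpha(x)$. The function $q$ is continuous on the closed half-plane and even in $y$. Since $\partial_yq=\arg(a+z)$, it increases with $|y|$ and grows linearly. On the real axis it increases from $-1/2$ to $\infty$. Strict convexity and \eqref{eq:xbar} give $\mu(2\bar x)>2\mu(\bar x)+1$, so $q(\bar x)>0$. Hence $\{q\le0\}$ is bounded and, for large $C$,
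\begin{equation}\label{eq:ubounds}
\alpha-\min\big[\tfrac12,\ C\Re\{1/(1+z)\}\big]\le u\le\alpha ,
\end{equation}
because the left side is a subharmonic minorant of $\Omega$.

For $0<\xi\le\infty$, let $u_\xi$ be the largest subharmonic minorant of $\Omega$ on the strip $0<x<\xi$. It exists by Lemma~\ref{lem:tools}(ii), and $u_\infty=u$. We often use the following gluing principle. An upper semicontinuous function that is subharmonic off a line is subharmonic if, near the line, it dominates a subharmonic function with which it agrees on the line.

\begin{lemma}[Shape of the solution]\label{lem:obstacle}\
\begin{enumerate}
\item[(i)] $u=\alpha$ for $x\ge x^\star$, and $u_\xi(x)<\alpha(x)$ for real $x<\min(\xi,x^\star)$.
\item[(ii)] $\bar x<x^\star<b$.
\item[(iii)] If $\bar x\le\xi<x^\star$, there is $c>0$ such that $u_\xi(\xi-\eps+iy)\le\alpha_\xi(\xi-\eps)-c\eps$ for all small $\eps>0$ and $|y|\le2\eps$.
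\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, $u_\xi$ is even in $y$. For $h>0$, replace $u_\xi(z)$ on $\{y>h\}$ by $\max\{u_\xi(z),u_\xi(\bar z+2ih)\}$. The result is subharmonic by gluing, and it lies below $\Omega$ because $\Omega$ is nondecreasing in $|y|$. By maximality it equals $u_\xi$. Thus $u_\xi$ is nondecreasing in $|y|$.

(i) Suppose that $u_\xi(x_1)=\alpha(x_1)$ at a real point $x_1<\xi$. Then $u_\xi=\alpha$ on the line $x=x_1$, and $q\ge0$ to its right. Gluing $u_\xi$ to $\alpha$ along this line gives a subharmonic minorant of $\Omega$ on $\mathbb H$. Hence $u=\alpha$ for $x\ge x_1$. Both claims follow, the case $x=x^\star$ by upper semicontinuity.

(ii) The function $h=u+\Re\psi-(\bar sx-1)$ is subharmonic, and $h\le\mu(x)-(\bar sx-1)$. This bound is $O\{(x-\bar x)^2\}$ near $\bar x$. The second term of $\Omega$ gives $h\le0$ on the line $x=\bar x/2$. Since $h\to-\infty$ as $|y|\to\infty$, the maximum principle gives $h<0$ for $\bar x/2<x<\bar x$. By Hopf's lemma, $h\le-c(\bar x-x)$ on a small left half-disc centered at $\bar x$. The mean of $h$ over a small circle around $\bar x$ is therefore negative. So $h(\bar x)<0$, which says that $u(\bar x)<\alpha(\bar x)$, and $x^\star>\bar x$ by (i).

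Next, $\alpha\ge\alpha_b\equiv-1$, and $\psi(2x)>2\psi(x)$ for $x>0$. Hence $\alpha+q>-1$ on $[0,b]$. For $\xi<b$ close to $b$, it follows that $\alpha_\xi<\alpha+q$ on $[0,\xi]$. The convex function equal to $\alpha_\xi$ for $x\le\xi$ and to $\alpha$ for $x\ge\xi$ is then a minorant of $\Omega$, so $x^\star\le\xi$.

(iii) Suppose that $\liminf_{x\uparrow\xi}\{\alpha(x)-u_\xi(x)\}/(\xi-x)=0$. Given $\delta>0$, put $\ell=\alpha+\delta(x-\xi)$. Choose $x_1<\xi$ with $q(x_1)>0$ and $u_\xi(x_1)\ge\ell(x_1)$. Then $u_\xi\ge\ell$ on the whole line $x=x_1$. Consider the function equal to $u_\xi$ for $x\le x_1$, to $\max(u_\xi,\ell)$ for $x_1<x<\xi$, and to $\ell$ for $x\ge\xi$. It is subharmonic by gluing, and it equals $u_\xi$ on the strip by maximality. Letting $\delta\downarrow0$ shows that $u_\xi$, extended by $\alpha$, is subharmonic on $\mathbb H$. This gives $x^\star\le\xi$, a contradiction.

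Hence $u_\xi(x)\le\alpha(x)-c(\xi-x)$ for real $x$ near $\xi$. On the rectangle $[\xi-3\eps/2,\xi-\eps/2]\times[0,3\eps]$, the subharmonic function $u_\xi-\alpha_\xi$ is at most $C\eps^2$. On the lower side it is at most $C\eps^2-c\eps/2$. The harmonic measure of this side at $\xi-\eps+2i\eps$ is a positive constant. This proves the claim for $y=2\eps$, and monotonicity in $|y|$ gives the rest.
\end{proof}

\subsection*{From ranks to radii}

The next lemma is deterministic. A tilde marks quantities of a candidate model.

\begin{lemma}[Stability of the radial law]\label{lem:ranks}
Let the design be nondegenerate. For each $n$, let the array $(X_{ij})$ fit $\theta_0$, and let an array $(\tilde X_{ij})$ with the same ranks fit $(\tilde F,\tilde\Sigma)$, where $\tilde F\in\calF$. Rescale the candidate so that $\tilde G(1)=G_0(1)$. Then $\max_{j,l}|\tilde\Sigma_{jl}-\Sigma_{jl}|\lesssim n^{-1/2}$ and, locally uniformly in $s$,
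\begin{equation}\label{eq:B}
|\tilde B(s)-B_0(s)|\lesssim\{B_0(s)/n\}^{1/2}+1/n .
\end{equation}
\end{lemma}

\begin{proof}
The map $T=G_0^{-1}\circ\tilde G$ is odd and increasing, and $T(1)=1$. We show that it is close to the identity. Put $e(x)=\{n\bar G_0(|x|)\}^{-1/2}$. Fix a small $\delta>0$, and call $x$ \emph{admissible} if $e(x)\le n^{-\delta}$. Admissible values satisfy $|x|\le L^C$.

\emph{Step 1: matching.} Say that $x$ and $\tilde x$ are \emph{matched} at site $j$ if $\{i:X_{ij}>x\}=\{i:\tilde X_{ij}>\tilde x\}$. Every $\tilde x$ has a match, and $X_{ij}$ is matched with $\tilde X_{ij}$. By \eqref{eq:fit}, the probabilities of half-lines or orthants with matched corners have square roots within $2\eps_n$ of each other. The density of $G_0$ is at least $c\bar G_0(|x|)/(1+|x|)$, by log-concavity of $\bar G_0(e^t)$. Hence
\begin{equation}\label{eq:match}
|x-T(\tilde x)|\lesssim e(x)
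\end{equation}
for matched values whenever $x$ or $T(\tilde x)$ is admissible. The positive quadrant at sites $j,l$ has probability $1/4+\arcsin(\Sigma_{jl})/(2\pi)$ for every scale distribution. Matching $\tilde x=0$ therefore gives the bound on $\tilde\Sigma-\Sigma$.

The candidate gives probability bounded away from zero to $\{\tilde X_1>1,\ |\tilde X_2|\le T^{-1}(1/2)\}$, because the true model does so to $\{X_1>1,\ |X_2|\le1/2\}$. The first event implies $|\tilde W_2/\tilde W_1|\le T^{-1}(1/2)$, so $T^{-1}(1/2)\ge c$. By concavity, in both models,
\begin{equation}\label{eq:slope}
-\frac{\mathrm d}{\mathrm dt}\log\bar G(e^t)\ge c,\qquad t\ge0 .
\end{equation}

\emph{Step 2: conditional distributions.} In either model, with $w=e^t/R$ and with $\varphi$ and $\bar\Phi$ the standard normal density and survival function,
\[
-\frac{\mathrm d}{\mathrm dt}\Pr(X_1>e^t,X_2>x_2)=\E\Big[w\varphi(w)\,\bar\Phi\Big\{\frac{x_2/R-\rho w}{(1-\rho^2)^{1/2}}\Big\}\Big].
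\]
The $l$th derivative of this probability is bounded by $C_l\E\{(1+w)^{2l}\bar\Phi(w)\}$, uniformly in $x_2\in[-\infty,\infty)$. Splitting at $w=L$ bounds it by $C_lL^{2l}\bar G(e^t)$ when $\bar G(e^t)\ge n^{-2}$. By \eqref{eq:slope} and the chain rule, the function
\[
\Psi(v)=\Pr\{\bar G(X_1)<e^v,\ X_2>x_2\}
\]
satisfies $|\Psi^{(l)}(v)|\le L^{C_l}e^v$ for $n^{-2}\le e^v\le\bar G_0(1)$.

Use matched values $x_2,\tilde x_2$ in the two models. By Step 1, $|\tilde\Psi(v)-\Psi_0(v)|\le C\eps_ne^{v/2}$ for $e^v\ge\eps_n^2$. We apply the interpolation inequality $\|f'\|_\infty\le C_l(\|f\|_\infty+\|f\|_\infty^{1-1/l}\|f^{(l)}\|_\infty^{1/l})$ to $\tilde\Psi-\Psi_0$ on $[v-1,v]$, with $l$ arbitrarily large. Since $e^{-v}\Psi'(v)$ is a conditional probability, this yields
\begin{equation}\label{eq:cond}
\big|\Pr(\tilde X_2>\tilde x_2\mid\tilde X_1=\tilde x)-\Pr\{X_2>x_2\mid X_1=T(\tilde x)\}\big|\lesssim e\{T(\tilde x)\}
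\end{equation}
for $\tilde x\ge1$ with $T(\tilde x)$ admissible.

\emph{Step 3: linearity.} The two conditional laws in \eqref{eq:cond} are symmetric about $\tilde\rho\tilde x$ and $\rho T(\tilde x)$. In the true model, given an admissible $X_1\ge1$, we have $c\le R\le L^C$ with probability at least $1/2$. The lower bound follows from the monotone likelihood ratio, and the upper bound from \eqref{eq:W}. So the true conditional density is at least $L^{-C}$ within any bounded distance of its center.

Taking $\tilde x_2=\tilde\rho\tilde x$ in \eqref{eq:cond} and using \eqref{eq:match} gives
\begin{equation}\label{eq:median}
|T(\tilde\rho\tilde x)-\rho T(\tilde x)|\lesssim e\{T(\tilde x)\}.
\end{equation}
The normalization implies $\Pr(\tilde R\ge c)\ge c$, so $T(2)$ is bounded. For $\tilde x\in[1,2]$, apply \eqref{eq:cond} at the two symmetric points $-v$ and $v+2\tilde\rho\tilde x$. Whenever $T(v)$ is bounded, we get
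\[
|T(v+2\tilde\rho\tilde x)-T(v)-2\rho T(\tilde x)|\lesssim n^{-1/2}.
\]
Iterating from $v=0$ shows that $T$ is bounded on bounded sets, since $\rho\ne0$. Subtracting the inequalities for two values of $\tilde x$ shows that $T(v+h)-T(v)$ is nearly independent of $v$. Hence $|T(v+h)-T(v)-T(h)|\lesssim n^{-1/2}$, first for $|h|\le|\tilde\rho|$ and then for all bounded $v$ and $h$.

Put $f(v)=T(v)-v$, so that $f(1)=0$. Taking $h=v$ and $h=1$ gives $2\sup_{[0,1]}|f|\le\sup_{[0,1]}|f|+n^{-1/2+o(1)}$. Thus $|f|\lesssim n^{-1/2}$ on $[-1,1]$. For larger $\tilde x$, iterate \eqref{eq:median} until the argument enters $[-1,1]$. The values of $|T|$ decrease geometrically, so this takes $O(\log L)$ steps and multiplies the errors by at most $L^C$. Together with \eqref{eq:match}, this shows that $|\tilde X_{ij}-X_{ij}|\lesssim e(X_{ij})$ whenever $X_{ij}$ is admissible.

\emph{Step 4: radii.} Put $e_i=\max_je(X_{ij})$ and $r=L^{1+1/b}e^s$. If $e_i\le n^{-\delta}$, the eigenvalue condition gives $|\tilde S_i-S_i|\lesssim e_i$. We bound the fraction of replicates for which $r$ separates $S_i$ from $\tilde S_i$. By \eqref{eq:fit}, those with $e_i>n^{-\delta}$ form a fraction $\lesssim n^{-1+2\delta}$. Each of the others lies in a set
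\[
Q_{j,h}=\{e(X_j)>h,\ |S-r|\le n^{o(1)}h\}\in\mathcal Q,
\]
where $h$ runs over $O(L)$ dyadic values between $n^{-1/2}$ and $n^{-\delta}$.

Condition on $R$ and on the direction of $W$. The event $\{e(X_j)>h,\ S\ge r-n^{o(1)}h\}$ then says that $\Gamma$ exceeds a threshold. The hazard rate of $\Gamma$ is at most one, and $\Pr(\Gamma>L^2)\le n^{-2}$. Therefore
\[
P_{\theta_0}(Q_{j,h})\lesssim h\min\{1/(nh^2),B_0(s)\}+n^{-2}\le\{B_0(s)/n\}^{1/2}+n^{-2}.
\]
By \eqref{eq:fit}, the empirical measure of $Q_{j,h}$ is at most $2P_{\theta_0}(Q_{j,h})+2\eps_n^2$. Sum over $j$ and $h$, and apply \eqref{eq:fit} to $\{S>r\}$ and $\{\tilde S>r\}$. Since $\delta$ is arbitrary, \eqref{eq:B} follows.
\end{proof}

\subsection*{Continuation up to the horizon}

\begin{lemma}[The scale is determined below $t^\star$]\label{lem:cont}
Let $A$ be a sequence of log-concave survival functions whose associated functions $B$ satisfy \eqref{eq:B}. Then $A/A_0\to1$ locally uniformly on $(-\infty,t^\star)$.
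\end{lemma}

\begin{proof}
\emph{Step 1: a Tauberian remark.} Let $f$ and $f_0$ be log-concave, and suppose that $-L^{-1}\log f_0\to\lambda$ locally uniformly with two derivatives, where $\lambda''>0$. We claim that if $\widehat f/\widehat f_0\to1$ uniformly on a real neighborhood of $\lambda'(t)$, then $f/f_0\to1$ uniformly near $t$.

Let $t_n$ converge to a point near $t$, put $x_n=-L^{-1}(\log f_0)'(t_n)$, and consider
\[
v\mapsto f(t_n+vL^{-1/2})\exp(L^{1/2}x_nv)/f_0(t_n).
\]
With $f_0$ in place of $f$, these functions converge to a Gaussian function, and so do their Laplace transforms by log-concavity. By assumption, the Laplace transforms for $f$ have the same limit. This gives weak convergence, and Lemma~\ref{lem:tools}(i) gives convergence at $v=0$.

\emph{Step 2: the obstacle bound.} By \eqref{eq:B}, $B/B_0\to1$ locally uniformly on $s<\bar s$, and $B(\bar s)\lesssim1/n$. Log-concavity has two consequences. First, $\widehat A(x)/\widehat A_0(x)=\widehat B(x)/\widehat B_0(x)\to1$ for $0<x<\bar x$. Second, for each $x_1<\bar x$, we have $B(s)+B_0(s)\lesssim n^{-1-x_1(s-\bar s)}$ for $s\ge\bar s$. We use this bound above $\bar s$, the bound \eqref{eq:B} on $[-C,\bar s]$, and $|B-B_0|\le1$ below $-C$. For $0<x<\bar x$ this gives
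\[
|\widehat B(z)-\widehat B_0(z)|\lesssim n^{\sup_s\{xs-I(s)/2\}-1/2}=n^{\mu(2x)/2-1/2}.
\]
Let $\xi$ be the largest number in $[\bar x,x^\star]$ such that $L^{-1}\log\widehat A\to\alpha$ on $(0,\xi)$. The functions $v_n=L^{-1}\log|\widehat A-\widehat A_0|$ are subharmonic. On the strip $0<x<\xi$ they satisfy $\limsup v_n\le\Omega$, locally uniformly. This follows from $|\widehat A(z)|\le\widehat A(x)$, the last display, \eqref{eq:limits}, and the fact that $q>0$ for $x\ge\bar x$. By Lemma~\ref{lem:tools}(ii), their regularized upper limit is at most $u_\xi$.

\emph{Step 3: $\xi=x^\star$.} Suppose that $\xi<x^\star$. The transform $\widehat A$ may be infinite beyond $\xi$, so we insert a Gaussian window. Put $t_\xi=\alpha'(\xi)$ and $K=\alpha''(\xi)$. Let $f$ and $f_0$ be $A$ and $A_0$ multiplied by $\exp\{-L(t-t_\xi)^2/(2K)\}$. For real $x_1$, Fourier representation of the window gives
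\[
\widehat f(x_1)-\widehat f_0(x_1)=\Big(\frac{LK}{2\pi}\Big)^{1/2}\int(\widehat A-\widehat A_0)(z)\,n^{(x_1-z)t_\xi+K(z-x_1)^2/2}\,\mathrm dy,\qquad z=\xi-\eps+iy .
\]
Take $x_1=\xi$ and a small fixed $\eps$. For $|y|\le2\eps$, Lemmas~\ref{lem:obstacle}(iii) and~\ref{lem:tools}(ii) bound the exponent of the integrand by $\alpha(\xi)-c\eps+K\eps^2/2+o(1)$. For $|y|>2\eps$, the inequality $v_n\le\alpha+o(1)$ bounds it by $\alpha(\xi)+K\eps^2+K(\eps^2-y^2)/2+o(1)$. Both bounds are below $\alpha(\xi)$ by a fixed amount.

Consequently $|\widehat f-\widehat f_0|\le n^{\alpha(\xi)-c}$ on a real neighborhood of $\xi$. On the other hand, $L^{-1}\log\widehat f_0$ converges to a continuous function with value $\alpha(\xi)$ at $\xi$. So $\widehat f/\widehat f_0\to1$ near $\xi$, and Step 1 gives $A/A_0\to1$ near $t_\xi$. By log-concavity, $L^{-1}\log\widehat A\to\alpha$ on a neighborhood of $\xi$. This contradicts the definition of $\xi$.

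Thus $\xi=x^\star$. Lemmas~\ref{lem:obstacle}(i) and~\ref{lem:tools}(ii) now give $\widehat A/\widehat A_0\to1$ locally uniformly on $(0,x^\star)$, and Step 1 completes the proof.
\end{proof}

\subsection*{Hiding a change beyond the horizon}

\begin{lemma}[The scale is undetermined above $t^\star$]\label{lem:hide}
Let $t_1>t^\star$, and let $A_1$ be any sequence of log-concave survival functions equal to $A_0$ on $(-\infty,t_1)$. There are log-concave survival functions $A$, equal to $A_1$ on $[t_1,\infty)$ and to $A_0\{1+o(1)\}$ uniformly elsewhere, whose model is indistinguishable from $\theta_0$.
\end{lemma}

\begin{proof}
Put $\xi=be^{bt_1}$ and $\Delta=A_1-A_0$, and fix $x^\star<x_1<x_2<\xi$. Both $\log A_1$ and $\log A_0$ lie below the tangent to $\log A_0$ at $t_1$. Hence $\widehat\Delta$ is holomorphic and $|\widehat\Delta(z)|\lesssim n^{\alpha_\xi(x)}$ for $x\le x_2$. Choose $\delta>0$ with $\alpha_\xi\le\alpha-10\delta$ on $[0,x_2]$.

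\emph{Step 1: a weight.} Replace $u$ by $\alpha_{x_2}$ for $x>x_2$. Translate the result slightly to the left and mollify it. By \eqref{eq:ubounds}, this gives a smooth, Lipschitz, subharmonic function $U$ on $x\ge0$. Extend it to $x<0$ by $U(z)=U(-\bar z)+K|x|$. For large $K$, the extension is subharmonic on $\mathbb C$.

Let $Q=(-1,x_1)\times(-Y,Y)$. Take the translation small, and then $Y$ and $K$ large. By \eqref{eq:ubounds} and Lemma~\ref{lem:obstacle}(i), we have $q>0$ for $|y|\ge Y$ and
\begin{equation}\label{eq:U}
U\le\Omega+\delta\ \text{ on }\{x\ge0\},\qquad U\ge\alpha_\xi+8\delta\ \text{ on }\{x\le x_2\}\setminus Q .
\end{equation}
Moreover, $U\le C(1+|x|)$ on $\mathbb C$, and $U\le C+\alpha'(x_2)x$ for $x\ge0$.

\emph{Step 2: a correction.} Let $\vartheta$ be a smooth cutoff function, even in $y$, equal to one on $Q$, with compact support in $\{x<x_2\}$. Let $E(z)=\{\sinh(\eps z)/(\eps z)\}^6$, with $\eps$ so small that $E$ has no zero on this support. Apply Lemma~\ref{lem:tools}(iii) with $V=2LU$ and $f=\widehat\Delta\,\bar\partial\vartheta/E$. By \eqref{eq:U}, $|f|\lesssim n^{U-8\delta}$. After symmetrizing, we may assume that $v(\bar z)=\overline{v(z)}$. Since $U$ is Lipschitz, the Cauchy--Pompeiu formula on discs of radius $1/L$ turns the integral bound into
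\[
|v(z)|\le n^{U(z)-7\delta}(1+|z|)^2 .
\]
The function $h=\vartheta\widehat\Delta-Ev$ is entire, and it is $O(|y|^{-4})$ on vertical lines. Thus $h=\widehat w$, where
\[
w(t)=\frac L{2\pi}\int h(x+iy)\,e^{-L(x+iy)t}\,\mathrm dy
\]
is real, twice continuously differentiable, and independent of $x$. Letting $x\to\pm\infty$ shows that $w$ is supported in $[-C,\alpha'(x_2)+o(1)]$, which lies below $t_1$. Taking $x=be^{bt}$ gives $|w^{(l)}(t)|\le n^{-e^{bt}-5\delta}$ for $l=0,1,2$.

Put $A=A_1-w$. By \eqref{eq:limits}, $w/A_0$ and its first two derivatives are $O(n^{-4\delta})$. On the support of $w$, the first two derivatives of $\log A_0$ are at most $-cL$. So $A$ is a log-concave survival function of the required form. Furthermore, $\widehat A-\widehat A_0=(1-\vartheta)\widehat\Delta+Ev$, and $\Omega=\alpha$ outside $Q$. Therefore
\begin{equation}\label{eq:small}
|\widehat A(z)-\widehat A_0(z)|\le n^{\Omega(z)-5\delta},\qquad 0<x\le x_1 .
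\end{equation}

\emph{Step 3: the Hellinger distance.} Take $a'>a$, and let $\Gamma'$ be gamma distributed with shape $a'L$. The vector $X$ can be generated from $R^2\Gamma'$, using an independent beta factor and an independent uniform direction. It is therefore enough to compare the two laws of $R^2\Gamma'$.

From now on, all quantities refer to $a'$ and $\Gamma'$. If $a'$ is close to $a$, then $\bar x<x_1$ and \eqref{eq:small} holds with $4\delta$ in place of $5\delta$. Stirling's formula gives $|\gamma_n|\le Cn^{\Re\psi}$ on $\mathbb H$.

Let $g$ and $g_0$ be the two densities of $\sigma$. Then $\widehat g-\widehat g_0=Lz\gamma_n(\widehat A-\widehat A_0)$, and $\Omega+\Re\psi=\frac12\mu(2x)-\frac12-\max(q,0)$. Since $q$ grows linearly in $|y|$, inversion gives
\[
|g(s)-g_0(s)|\le n^{-xs+\mu(2x)/2-1/2-3\delta},\qquad 0<x\le x_1 .
\]
We treat three ranges of $s$. Taking $x=\bar x/2$ gives $\int_{\bar s}^\infty|g-g_0|=o(1/n)$. The two laws of $\tau$ agree below $-C$ and $a'>0$, so $\int_{-\infty}^{-C'}|g-g_0|\le n^{-2}$ for large $C'$. On $[-C',\bar s]$, taking $x=I'(s)/2$ gives $|g-g_0|\le n^{-I(s)/2-1/2-3\delta}$. On this interval $g_0\ge cLB_0\ge n^{-I(s)-o(1)}$, by log-concavity of $B_0$.

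The squared Hellinger distance is at most $\int\min\{|g-g_0|,(g-g_0)^2/g_0\}$, which is thus $o(1/n)$. Hence the laws of $n$ replicates are indistinguishable.
\end{proof}

The conclusion of Lemma~\ref{lem:hide} also holds for $d=\infty$. There $t^\star=0$, and we can take $A=A_1$, because $nA_0(t_1)\to0$.

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:AI}]
Let $M$ be either $W_1$ or $\min_{j\le J}W_j$, and put $c_M=1$ or $c_M=c_J$ accordingly. Then $\Pr(M>w)\le\exp(-c_Mw^2/2)$ for $w>0$, and this bound is sharp on the logarithmic scale as $w\to\infty$. Define
\[
P_M(s)=\Pr\{RM>(2L^{1+1/b}e^s)^{1/2}\}=\E\,A[s-\log\{M_+^2/(2L)\}].
\]
By Laplace's method, in the true model,
\begin{equation}\label{eq:laplace}
-L^{-1}\log P_M(s)\to\min_t\,(e^{bt}+c_Me^{s-t})=(1+b)e^{bt_M},
\end{equation}
where $t_M$ is the minimizer. Let $s_n$ correspond to the marginal level $p_n$. Then $s_n$ converges to a limit $s$. The minimizer $t_J$ for the joint event satisfies $(1+b)e^{bt_J}=k$, and the minimizer $t_W$ for the marginal event is smaller, since $c_J>1$. Thus $k<\kappa$ if and only if $t_J<t^\star$.

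(a) Work on the event that the latent sample fits $\theta_0$. It suffices to treat an arbitrary sequence of samples in this event and of candidates in $\widehat\Theta$. If $d=\infty$, keep only the first $\lceil d'L\rceil$ columns, where $d'$ is finite and $\kappa(\beta,d')>k$. Such a $d'$ exists by Lemma~\ref{lem:obstacle}(ii), since $\bar x\to b$ as $d'\to\infty$.

By Lemmas~\ref{lem:ranks} and~\ref{lem:cont}, $\tilde A/A_0\to1$ near $t_W$ and near $t_J$. The function $-L^{-1}\log\tilde A(t)+c_Me^{s-t}$ is convex. So, for the candidate too, arguments outside a neighborhood of $t_M$ contribute negligibly to $P_M$. Replacing $\Sigma$ by $\tilde\Sigma$ changes the density of $(W_1,\ldots,W_J)$ by a factor $1+o(1)$ on the ball of radius $L$, whose complement has probability $O(e^{-cL^2})$. Hence, for both choices of $M$, the ratio of the candidate's $P_M$ to the true one tends to one uniformly near $s$.

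The true function $\log P_{W_1}$ is concave, and by \eqref{eq:laplace} its slope near $s$ is of order $-L$. The candidate's value of $s_n$ therefore differs from the true one by $o(1/L)$. By \eqref{eq:limits}, such a shift changes the joint probability by a factor $1+o(1)$.

(b) Choose $t_1$ with $\max(t^\star,t_W)<t_1<t_J$. Let $A_1^-$ vanish on $[t_1,\infty)$, and let $\log A_1^+$ follow the tangent to $\log A_0$ there. Let $F_n^\pm$ be the scale distributions given by Lemma~\ref{lem:hide}. For these, \eqref{eq:laplace} holds with $e^{bt}$ replaced, for $t>t_1$, by $+\infty$ and by its tangent at $t_1$, respectively. The marginal exponent does not change near $s$, because $t_W<t_1$. So the new values of $s_n$ still tend to $s$. Since $t_J>t_1$, the joint exponent is strictly larger than $k$ for $F_n^-$ and strictly smaller for $F_n^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AD}]
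By the lemma of Breiman (1965), $\pi_0(p)\sim\chi p$ with $\chi>0$. Let $k<1$. Matching the candidate's quantiles as in Step 1 of Lemma~\ref{lem:ranks}, and using that copulas are Lipschitz, gives $|\pi_\theta(p_n)-\pi_0(p_n)|\le C\eps_np_n^{1/2}=o(p_n)$ for all $\theta\in\widehat\Theta$.

If $k>1$, choose $1<k'<k$ and $r_n$ with $\bar F_0(r_n)=n^{-k'}$. Let $F_n^-\in\calF$ be the law of $\min(R,r_n)$. The total variation distance between the samples is at most $n^{1-k'}$. The new marginal quantile $x_n$ satisfies $p_n\ge n^{-k'}\bar\Phi(x_n/r_n)$, so $(x_n/r_n)^2/2\ge\{k-k'-o(1)\}L$. With $M=\min_{j\le J}W_j$,
\[
\pi_{\theta_n^-}(p_n)\le\bar F_0(r_n/L)\Pr(M>x_n/r_n)+\Pr(M>Lx_n/r_n)\lesssim n^{-k'-c_J(k-k')}.
\]
Since $c_J>1$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chi}]
For $F\in\calF$, let $\gamma\in(0,\infty]$ be the limiting hazard rate of $\log R$. It is the supremum of the orders of the finite moments of $R$, so it is also the limiting slope of $-\log\bar G(e^t)$. Since $\Pr(\min_{j\le J}X_j>x)\le\bar G(c_J^{1/2}x)$, we have $\chi\le c_J^{-\gamma/2}$. By Lemmas~\ref{lem:ranks} and~\ref{lem:cont}, all candidates have $\gamma/2\ge\{x^\star-o(1)\}L$ and $\tilde c_J=c_J+o(1)$. As $r=x^\star\log c_J$, the upper bound follows.

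Conversely, apply Lemma~\ref{lem:hide} to $A_1^+$ with $t_1$ slightly above $t^\star$. Then $\gamma/2\sim be^{bt_1}L$. Breiman's lemma and Laplace's method give $\chi=\E(\min_{j\le J}W_j)_+^\gamma/\E(W_1)_+^\gamma=c_J^{-\gamma/2+o(\gamma)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
We have $\partial q/\partial a=\log[\{a(a+2x)\}^{1/2}/|a+z|]\le0$. So $u$ is nonincreasing in $d$, and $x^\star$ is nondecreasing. The inequalities and the limit follow from Lemma~\ref{lem:obstacle}(ii) and \eqref{eq:xbar}.

Now let $d=0$, and consider the convex sets
\[
K_0=\{\omega:\ |\Im\omega|<\pi/2,\ \Re\omega\le\log\cos\Im\omega\},\qquad K_1=(1+b)(K_0+\log2).
\]
Put $h_j(z)=\sup_{\omega\in K_j}\Re(z\omega)$ for $j=0,1$. Direct calculation gives $h_0=x\log x-\Re(z\log z)$. It follows that $b\alpha-h_0$ is harmonic and that
\[
b\Omega-(b\alpha-h_0)=\min(h_0,h_1-b/2)=:\Omega_1 .
\]
We determine the largest subharmonic minorant of $\Omega_1$.

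Let $\omega(\zeta)$ map the strip $0<\Re\zeta<1$ conformally onto the region between $\partial K_0$ and $\partial K_1$. Normalize it to send the line $\Re\zeta=j$ to $\partial K_j$ and to be real on $[0,1]$. It extends analytically across both lines, with nonzero derivative. The bounded harmonic function $\Im\omega$ has increasing boundary values. By the Poisson formula, it increases along each line $\Re\zeta=t$, with limits $\pm(1+bt)\pi/2$. Thus $\Re\omega'>0$, and $\arg\omega'$ is bounded and harmonic. Its boundary values increase from $-\pi/2$ to $\pi/2$, since the curves $\partial K_j$ have positive curvature. It therefore does so on every vertical line, and $\Re(\omega''/\omega')>0$.

For $z\in\mathbb H$ and $t\in[0,1]$, put $h_t(z)=\max_{\Re\zeta=t}\Re\{z\omega(\zeta)\}$. The maximum is nondegenerate and is attained at the unique point where $z\omega'(\zeta)>0$. So $h_t(z)$ is smooth, with $\partial_th_t=z\omega'(\zeta)>0$ and $\partial_t^2h_t=|z\omega''|^2/\Re(z\omega'')>0$. Define
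\[
v(z)=\min_{0\le t\le1}\{h_t(z)-bt/2\}.
\]
This function is continuously differentiable, and $\Omega_1-b/2\le v\le\Omega_1$. Where the minimizer is $0$ or $1$, $v$ equals $\Omega_1$ and coincides with one of the convex functions $h_0$ and $h_1-b/2$. Elsewhere, $v=\Re\{z\omega(\zeta)-b\zeta/2\}$, where $\zeta$ solves $z\omega'(\zeta)=b/2$ and is holomorphic in $z$, so $v$ is harmonic. The three regions are separated by smooth curves, and hence $v$ is subharmonic.

As $z\to iy$, the limits of $\Im\omega$ give $\liminf h_t(z)\ge|y|(1+bt)\pi/2$, uniformly in $t$. This bound is linear in $t$, so $\Omega_1-v\to0$ on the imaginary axis. Any other subharmonic minorant therefore exceeds $v$ by at most $b/2$, and by nothing on the boundary of the region where $v$ is harmonic. By the Phragm\'en--Lindel\"of principle, $v$ is the largest one.

For real $x$, we have $v(x)=h_0(x)$ if and only if $x\omega'(0)\ge b/2$. Thus $x^\star=b/\{2\omega'(0)\}$ and $\kappa(\beta,0)=(1+b)/\{2\omega'(0)\}$. The change of variable $w=\exp\{-\omega/(1+b)\}$ turns $\Re\zeta$ into $H$ and gives $|\nabla H(1)|=(1+b)/\omega'(0)$.
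\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Belomestny, D. and Goldenshluger, A. (2020) Nonparametric density estimation from observations with multiplicative measurement errors. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56, 36--67.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005) Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
\item Breiman, L. (1965) On some limit theorems similar to the arc-sin law. \emph{Theory Probab. Appl.} 10, 323--331.
\item Coles, S., Heffernan, J. and Tawn, J. (1999) Dependence measures for extreme value analyses. \emph{Extremes} 2, 339--365.
\item Cule, M. and Samworth, R. (2010) Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.} 4, 254--270.
\item de Haan, L. and Sinha, A. K. (1999) Estimating the probability of a rare event. \emph{Ann. Statist.} 27, 732--759.
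\item de Valk, C. (2016) Approximation and estimation of very small probabilities of multivariate extreme events. \emph{Extremes} 19, 687--717.
\item Dell'Oro, L., Gaetan, C. and Opitz, T. (2026) Continuous mixtures of Gaussian processes as models for spatial extremes. arXiv:2602.09512.
\item Demanet, L. and Townsend, A. (2019) Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 297--331.
\item Derumigny, A. and Fermanian, J.-D. (2022) Identifiability and estimation of meta-elliptical copula generators. \emph{J. Multivariate Anal.} 190, 104962.
\item Donoho, D. L. (1988) One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.
\item Draisma, G., Drees, H., Ferreira, A. and de Haan, L. (2004) Bivariate tail estimation: dependence in asymptotic independence. \emph{Bernoulli} 10, 251--280.
\item Engelke, S., Gnecco, N. and Sabourin, A. (2026) Extrapolation in statistical learning with extreme value theory. arXiv:2605.01909.
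\item Engelke, S., Opitz, T. and Wadsworth, J. (2019) Extremal dependence of random scale constructions. \emph{Extremes} 22, 623--666.
\item Hazra, A., Huser, R. and Bolin, D. (2021) Efficient modeling of spatial extremes over large geographical domains. arXiv:2112.10248.
\item H\"ormander, L. (1990) \emph{An Introduction to Complex Analysis in Several Variables}, 3rd edition. North-Holland.
\item Huser, R., Opitz, T. and Thibaud, E. (2017) Bridging asymptotic independence and dependence in spatial extremes using Gaussian scale mixtures. \emph{Spatial Statistics} 21, 166--186. arXiv:1610.04536.
\item Huser, R. and Wadsworth, J. L. (2019) Modeling spatial processes with unknown extremal dependence class. \emph{J. Amer. Statist. Assoc.} 114, 434--444.
\item Lam, H. and Mottet, C. (2017) Tail analysis without parametric models: a worst-case perspective. \emph{Oper. Res.} 65, 1696--1711.
\item Lariviere, M. A. (2006) A note on probability distributions with increasing generalized failure rates. \emph{Oper. Res.} 54, 602--604.
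\item Opitz, T. (2016) Modeling asymptotically independent spatial extremes based on Laplace random fields. \emph{Spatial Statistics} 16, 1--18.
\item Orlitsky, A., Suresh, A. T. and Wu, Y. (2016) Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA} 113, 13283--13288.
\item Polyanskiy, Y. and Wu, Y. (2019) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Pr\'ekopa, A. (1973) On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Ransford, T. (1995) \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\end{list}

\end{document}
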